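\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\qq}{\mathrm{q}}
\allowdisplaybreaks

\begin{document}

\title{Minimax Estimation of Arbitrary \\ High-Order Symmetric Functionals}
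\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A symmetric functional of order $k$ is a symmetric polynomial of degree at most $k$ that is bounded by $1$ on the probability simplex. It can be evaluated on a discrete distribution or on the spectrum of a quantum state. We determine how hard such a functional can be to estimate, with no restriction on its form, on the alphabet size, or on the dimension.

From $n$ classical samples, the largest possible minimax mean squared error is
\[
\Theta\bigl(\min\{1,\ k^2/n+k^5/n^2\}\bigr),
\]
so the sample complexity at constant accuracy is $\Theta(k^{5/2})$. From copies of a quantum state, it is $\Theta(k^4/\log^4 k)$. Consequently, the sample complexity of every symmetric property, classical or quantum, is polynomially equivalent to its approximate degree, and $5/2$ and $4$ are the optimal exponents. In dual form, this is a converse to the method of moment matching. Both upper bounds are attained by U-statistics. They follow from a dimension-free influence inequality, which we prove by applying Markov's polynomial inequality along a critical branching process.
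\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

\paragraph{Classical functional estimation.}
Suppose that we observe $n$ independent samples from an unknown distribution $P=(p_1,\dots,p_S)$. Many of the quantities one wants to estimate, such as entropy, support size and distance to uniformity, are \emph{symmetric}: they do not depend on the names of the symbols. Their minimax theory is built on polynomial approximation and on its dual, moment matching \cite{RRSS09,VV11,JVHW15,WY16}. Polynomials are also exactly the functionals that admit unbiased estimators \cite{Hal46}. The variance of these estimators, however, is usually analyzed one family at a time, and mostly for additive functionals $\sum_x f(p_x)$.

Wang \cite{Wan26a} recently studied functional estimation with the \emph{order} as the asymptotic parameter and with $S$ unrestricted. He proved that the power sum $\sum_x p_x^\alpha$ has sample complexity $\Theta(\alpha)$ at constant accuracy. We consider all functionals of a given order. Call $F$ a \emph{symmetric functional of order $k$} if it is a real symmetric polynomial of degree at most $k$ with $|F(P)|\le1$ for every distribution $P$. Such an $F$ need not be additive. Its coefficients can be exponentially large in $k$, so estimating it term by term is very costly. We ask:
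\begin{equation}\label{q:c}
\textit{How many samples suffice for every symmetric functional of order $k$?}\tag{$*$}
\end{equation}
An answer bounds the sample complexity of every symmetric property in terms of how well it can be approximated by polynomials. The best bound that we know to follow from the literature is $O(k^3)$, by an argument of Zhandry \cite{Zha12}. Chebyshev polynomials on two symbols give the lower bound $\Omega(k^2)$.

\paragraph{Quantum functional estimation.}
For a state $\rho$ on $\CC^S$, let $F(\rho)$ be the value of $F$ on the eigenvalues of $\rho$. The estimator may now perform any measurement on $\rho^{\otimes n}$. Wang \cite{Wan26a} showed that $\tr(\rho^\alpha)$ also has sample complexity $\Theta(\alpha)$, so for power sums the quantum problem is no harder than the classical one. Optimal bounds have since been found for the von Neumann entropy and for the spectrum \cite{CGW26,BST26,Wan26b}, each with an upper bound designed for the task. The general question is:
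\begin{equation}\label{q:q}
\textit{How many copies of $\rho$ suffice for every symmetric functional of order $k$?}\tag{$**$}
\end{equation}

\paragraph{Our contributions.}
We answer Questions \eqref{q:c} and \eqref{q:q} up to constant factors.

\begin{theorem}[Sample complexity of high-order symmetric functionals]\label{thm:intro}
Fix a sufficiently small constant root mean squared error, and let $k$ be sufficiently large. Over all alphabet sizes and all symmetric functionals $F$ of order $k$, the largest sample complexity of estimating $F(P)$ is $\Theta(k^{5/2})$, and the largest sample complexity of estimating $F(\rho)$ is $\Theta(k^4/\log^4k)$.
\end{theorem}

One might have expected the classical exponent to be $2$. Quantum query algorithms compute bounded polynomials, and in the relevant models a $k$-query algorithm can be simulated with about $k^2$ samples \cite{WZ25,HLYZ26}. Theorem~\ref{thm:intro} shows that this quadratic law fails for general bounded symmetric polynomials, and also that the cubic bound is not tight for them.

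\subsection{Main results}

We write $A\lesssim B$ when $A\le CB$ for a universal constant $C$, and $A\asymp B$ when the inequality holds in both directions. The letters $c,C$ denote positive universal constants that may change from line to line. Logarithms are natural.

Let $\cM_S$ be the simplex of distributions on $[S]=\{1,\dots,S\}$, and let $\cF_{k,S}$ be the set of symmetric functionals of order $k$ in $S$ variables. The worst-case minimax mean squared errors (MSE) are
\begin{align*}
R(n,k)&=\sup_{S}\ \sup_{F\in\cF_{k,S}}\ \inf_{\hat E_n}\ \sup_{P\in\cM_S}\E\bigl[(\hat E_n(P)-F(P))^2\bigr],\\
R^{\qq}(n,k)&=\sup_{S}\ \sup_{F\in\cF_{k,S}}\ \inf_{\hat E_n}\ \sup_{\rho}\ \E\bigl[(\hat E_n(\rho)-F(\rho))^2\bigr].
\end{align*}
Here $\hat E_n(P)$ is the output of an estimator on $n$ samples from $P$, and $\hat E_n(\rho)$ is the outcome of a measurement on $n$ copies of a state $\rho$ on $\CC^S$.

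\begin{theorem}[Classical minimax risk]\label{thm:c}
For all integers $k\ge2$ and $n\ge1$,
\[
R(n,k)\asymp\min\Bigl\{1,\ \frac{k^2}{n}+\frac{k^5}{n^2}\Bigr\}.
\]
The lower bound already holds on alphabets of size at most $k$.
\end{theorem}

\begin{theorem}[Quantum minimax risk]\label{thm:q}
There are universal constants $c,C,k_0>0$ such that for $k\ge k_0$ and $n_k=k^4/\log^4k$,
\[
R^{\qq}(n,k)\ge c\quad\text{if } n\le c\,n_k,
\qquad\qquad
R^{\qq}(n,k)\le\frac{1}{\sqrt k}\cdot\frac{C n_k}{n}\quad\text{if } n\ge Cn_k.
\]
\end{theorem}

Thus the quantum risk falls from a constant to an inverse power of $k$ while $n$ grows by a constant factor. The new part of Theorem~\ref{thm:q} is the upper bound. Its lower bound is a short deduction from a theorem of Wang \cite{Wan26b}.

Both theorems concern the hardest functional of each order. A particular functional can be easier, as power sums are. Section~\ref{sec:overview} gives the consequences for functionals that are not polynomials.

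\subsection{Techniques}

\subsubsection{Upper bounds}

We use the canonical unbiased estimator, which is a U-statistic. By the Hoeffding decomposition \cite{Hoe48,GB10}, its variance is at most a weighted sum of the squares of all partial derivatives of $F$. The number of terms grows with $S$, and we must bound their sum knowing only that $F$ is symmetric, bounded and of low degree.

\paragraph{Step 1: Pass to amplitudes.}
As a function of $\sqrt{p_1},\dots,\sqrt{p_S}$, the functional extends to a bounded function on $\R^S$ of bandwidth $O(k)$. The coordinates of the extension can be varied independently.

\paragraph{Step 2: An influence inequality.}
Let $m_x$ be the largest difference quotient of a bounded Hilbert-space-valued function of bandwidth $k$, taken at $p$ in coordinate $x$. We prove that $\sum_xp_xm_x^2\lesssim k^3$. To do so, we let the mass of each symbol evolve as a critical branching process whose jumps realize $m_x$. Up to time $1/k$, expectations are essentially polynomials of degree $O(k)$ in time. Markov's inequality then bounds their derivative at time zero by $O(k^3)$.

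\paragraph{Step 3: Use the symmetry.}
Group the amplitudes into bins of relative width $\eta$. A symmetric function is even in the difference of any two amplitudes. The squared differences of matched pairs inside the bins therefore behave like a new family of probabilities, of total mass at most $\eta^2$. Applied to this family, Step 2 bounds the squared gradient within the bins by $O(k^3\eta)$. Up to a logarithm, there are $1/\eta$ other directions, and each contributes $O(k^2)$. The two bounds balance at $\eta=k^{-1/2}$, where both equal $k^{5/2}$.

\paragraph{Step 4: Derivatives in several symbols.}
We color the alphabet at random and apply the one-symbol inequality to each color class in turn. Differentiating in one class preserves the symmetry in the others. This gives the classical upper bound.

\paragraph{Step 5: Quantum states.}
Matrix derivatives of $F$ are Cauchy integrals of $F$ over complex spectra. By Step 2, a few typical eigenvalues can each be moved a distance of order $(\log k)^2/k^2$ into the complex plane with little effect on $F$. The inverse square of this distance is the quantum sample complexity.

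\paragraph{Comparison with prior approaches.}
The expectation of the plug-in estimator is a polynomial in $1/n$. Zhandry's small-range argument \cite{Zha12}, which is close to the collision lower bound of Aaronson and Shi \cite{AS04}, therefore bounds its bias by $O(k^3/n)$. Step 2 descends from this idea, and from the use of Markov's inequality to bound influences on the Boolean cube \cite{FHKL16}. The branching process lets us choose a separate jump size for each symbol, which both upper bounds need. The coloring in Step 4 is the color-coding device of \cite{AYZ95}.

The closest precedent for Theorem~\ref{thm:q} is the entropy estimator of Chen, Gao and Wang \cite{CGW26}. They also bound a quantum U-statistic through the Hoeffding decomposition, and the scale $k^4/\log^4k$ is visible in their bound. Their analysis uses an explicit formula for the derivatives of $\tr f(\rho)$, together with estimates for one polynomial $f$. We assume no additive structure.

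\subsubsection{Lower bounds}

The term $k^5/n^2$ comes from uniformity testing. On $S$ symbols, Paninski's perturbations \cite{Pan08} of size $1/S$ cannot be detected with $o(S^{5/2})$ samples. We construct a bounded symmetric polynomial of degree $O(S)$ that detects them. It is obtained from a polynomial on the sphere that peaks at the uniform amplitude vector, by summing over all $2^S$ sign changes. To keep the sum bounded, we multiply peaks at all dyadic scales, in the spirit of fast decreasing polynomials \cite{IT90}.

\subsection{Related work}

Several general principles for symmetric properties are known. Valiant \cite{Val11} gave a canonical tester for properties that satisfy a continuity condition. Valiant and Valiant \cite{VV11} and Polyanskiy and Wu \cite{PW19} related estimators to lower bounds by duality for additive functionals. Acharya, Das, Orlitsky and Suresh \cite{ADOS17} showed that profile maximum likelihood competes with any sufficiently concentrated estimator. These results do not address the worst-case dependence on the degree.

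For permutation-invariant query problems, Chailloux \cite{Cha19} proved that quantum speedups are at most cubic, and Huang, Li, Ye and Zheng \cite{HLYZ26} improved this to quadratic. Those theorems concern quantum algorithms, whereas ours concern all bounded symmetric polynomials. Kayal, Magniez, Sen and Szab\'o \cite{KMSS26} use the polynomial method to turn frequency distributions with matching moments into quantum query lower bounds.

Other recent bounds for quantum spectrum estimation appear in \cite{PSTW26,FOW26}.

\subsection{Discussion}

Boundedness and symmetry alone determine a dimension-free rate at every order. The classical and quantum sample complexities agree for power sums \cite{Wan26a}, but over the whole class they have different exponents. We leave three questions open.
\begin{enumerate}
\item What is $R^{\qq}(n,k)$ up to constant factors above the threshold? The factor $k^{-1/2}$ in Theorem~\ref{thm:q} has not been optimized.
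\item What is the exponent for polynomials of two distributions that are invariant under a common relabeling? Step 3 does not apply directly, because a transposition then reverses two coordinates at once.
\item Our bounds concern samples only. For which succinctly described functionals can they be attained in polynomial time?
\end{enumerate}

\section{Overview}\label{sec:overview}

Theorem~\ref{thm:c} combines Theorems~\ref{thm:c-upper} and~\ref{thm:c-lower}. Theorem~\ref{thm:q} combines Theorems~\ref{thm:q-upper} and~\ref{thm:q-lower}. This section derives their consequences.

\subsection{Sample complexity}

Solving for $n$ gives the following corollary, which contains Theorem~\ref{thm:intro}.

\begin{corollary}[Dependence on the accuracy]
There is a universal $\varepsilon_*>0$ with the following properties. For $k\ge2$ and $0<\varepsilon\le\varepsilon_*$, the least $n$ with $R(n,k)\le\varepsilon^2$ satisfies
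\[
n\asymp\frac{k^2}{\varepsilon^2}+\frac{k^{5/2}}{\varepsilon}.
\]
For $k\ge k_0$ and $k^{-1/4}\le\varepsilon\le\varepsilon_*$, the least $n$ with $R^{\qq}(n,k)\le\varepsilon^2$ satisfies $n\asymp k^4/\log^4k$.
\end{corollary}

\subsection{Approximate degree and moment matching}

Let $\mathcal P\subseteq\cM_S$ be closed under permutations of the symbols, and let $\Gamma\colon\mathcal P\to[-1,1]$ be symmetric. This setting includes symmetric testing problems. Let $\deg_\varepsilon(\Gamma)$ be the least degree of a real polynomial that is bounded by $1$ on $\cM_S$ and is within $\varepsilon$ of $\Gamma$ on $\mathcal P$. Let $n_\varepsilon(\Gamma)$ be the least number of samples with which some estimator has MSE at most $\varepsilon^2$ on $\mathcal P$. Define $n^{\qq}_\varepsilon(\Gamma)$ in the same way for states with spectrum in $\mathcal P$.

\begin{corollary}[Sample complexity versus approximate degree]\label{cor:deg}
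Let $0<\varepsilon<1$ and suppose that $k=\deg_\varepsilon(\Gamma)$ is finite and at least $2$. Then
\[
k\le n_\varepsilon(\Gamma)\le n_\varepsilon^{\qq}(\Gamma),
\qquad
n_{2\varepsilon}(\Gamma)\lesssim\frac{k^2}{\varepsilon^2}+\frac{k^{5/2}}{\varepsilon}.
\]
If $k\ge\max\{k_0,\varepsilon^{-4}\}$, then also $n^{\qq}_{2\varepsilon}(\Gamma)\lesssim k^4/\log^4k$. For $2\varepsilon\le\varepsilon_*$, neither upper bound can be improved by more than a constant factor.
\end{corollary}

\begin{proof}
Clip an $n$-sample estimator to $[-1,1]$. Its expectation is a polynomial of degree at most $n$ that is bounded by $1$, and its bias is at most its root MSE. Hence $k\le n_\varepsilon(\Gamma)$. A sample from $P$ is a copy of $\diag(P)$, so $n_\varepsilon(\Gamma)\le n^{\qq}_\varepsilon(\Gamma)$.

For the upper bounds, average an approximating polynomial over all permutations of its variables, and estimate the resulting element of $\cF_{k,S}$ with MSE at most $\varepsilon^2$. For optimality, take $\Gamma$ to be a hard element of $\cF_{k,S}$.
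\end{proof}

For example, the von Neumann entropy in dimension $d$ is within $\varepsilon$ of a polynomial of degree $O(\sqrt{d/\varepsilon})$ \cite[Lemma 2.1]{CGW26}. After division by $1+\log d$, Theorem~\ref{thm:q} gives the bound $O(d^2/(\varepsilon^2\log^4d))$ for $\log^{-2}d\le\varepsilon\le1$. This is the optimal bound of \cite{CGW26} in that range, obtained here from the degree alone.

There is also a dual statement. Two priors on $\cM_S$ \emph{match $k$ moments} if they induce exactly the same law on $k$ samples.

\begin{corollary}[A converse to moment matching]
Let $\Gamma\colon\cM_S\to[-1,1]$ be continuous and symmetric, let $k\ge2$, and let $0<\varepsilon<1$. For a sufficiently large universal constant $C$, if $n_{2\varepsilon}(\Gamma)>C(k^2/\varepsilon^2+k^{5/2}/\varepsilon)$, then there are priors $\mu,\nu$ that match $k$ moments and satisfy $\int\Gamma\,d\mu-\int\Gamma\,d\nu>2\varepsilon$.
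\end{corollary}

\begin{proof}
Suppose that a polynomial of degree at most $k$ is within $\varepsilon$ of $\Gamma$. Then half of its symmetrization lies in $\cF_{k,S}$, and Theorem~\ref{thm:c} contradicts the hypothesis. So the distance from $\Gamma$ to these polynomials exceeds $\varepsilon$. The Hahn--Banach and Riesz theorems give a signed measure of total variation $1$ that annihilates them and integrates $\Gamma$ to more than $\varepsilon$. Let $\mu$ and $\nu$ be twice its positive and negative parts.
\end{proof}

At constant accuracy, therefore, any lower bound of $n$ samples for such a functional implies the existence of separated priors that match $\Omega(n^{2/5})$ moments exactly.

\section{Preliminaries}

\subsection{Basic notations}

For a vector $q$ with nonnegative entries, we write $q\ge0$ and $|q|=\sum_xq_x$. Products, squares and square roots of vectors are taken coordinatewise. The vector $q^{x\to z}$ is $q$ with coordinate $x$ replaced by $z$, and $e_x$ is a standard basis vector. Unmarked norms are Euclidean or Hilbert norms, and $\|\cdot\|_1$ is the trace norm.

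For $z\in\CC$, the number $|\Imag\sqrt z|=\sqrt{(|z|-\Real z)/2}$ does not depend on the choice of the root. For $z,\zeta\in\CC$ and $p>0$,
\begin{equation}\label{eq:sqrt}
|\Imag\sqrt{z+\zeta}|\le|\Imag\sqrt z|+\sqrt{|\zeta|},
\qquad
|\Imag\sqrt{p+\zeta}|\le|\zeta|/\sqrt p .
\end{equation}
Both follow from $(\sqrt{z+\zeta}-\sqrt z)(\sqrt{z+\zeta}+\sqrt z)=\zeta$. For the first, one factor has modulus at most $\sqrt{|\zeta|}$. For the second, with principal roots, the second factor has modulus at least $\sqrt p$.

\begin{fact}[Classical inequalities \cite{Boa54,DL93}]\label{fact:classical}
\leavevmode
\begin{enumerate}
\item[(a)] (Phragm\'en--Lindel\"of) If $f$ is entire of exponential type at most $s$ and $|f|\le M$ on $\R$, then $|f(z)|\le Me^{s|\Imag z|}$.
\item[(b)] (Markov) If $u$ is a real polynomial of degree at most $l$, then $|u'(0)|\le(2l^2/t)\max_{[0,t]}|u|$ for every $t>0$.
\item[(c)] (Jackson) A $\lambda$-Lipschitz function on $[-1,1]$ is within $C\lambda/l$ of a polynomial of degree at most $l$.
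\end{enumerate}
\end{fact}

\begin{fact}[Color coding]\label{fact:color}
Let $c_T\ge0$ be indexed by the $m$-element subsets of $[S]$. There is a partition $G_1,\dots,G_m$ of $[S]$ such that
\[
\sum_Tc_T\le e^m\sum_{x_1\in G_1,\dots,x_m\in G_m}c_{\{x_1,\dots,x_m\}}.
\]
\end{fact}

Indeed, a uniformly random $m$-coloring gives distinct colors to the elements of $T$ with probability $m!/m^m\ge e^{-m}$.

\subsection{Band-limited functions of amplitudes}

\begin{definition}
For $K>0$ and a finite set $I$, let $\cB_K(I)$ consist of the entire maps $V$ from $\CC^I$ to a complex Hilbert space such that, for some $M<\infty$,
\begin{equation}\label{eq:class}
\|V(q)\|\le Me^{K\|\Imag\sqrt q\|}\qquad\text{for all }q\in\CC^I .
\end{equation}
We write $\|V\|_\infty=\sup_{q\ge0}\|V(q)\|$, and we omit $I$ when it is clear.
\end{definition}

Fixing some of the coordinates preserves membership in $\cB_K$.

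\begin{lemma}\label{lem:basic}
Let $V\in\cB_K(I)$.
\begin{enumerate}
\item[(a)] Inequality \eqref{eq:class} holds with $M=\|V\|_\infty$.
\item[(b)] For $p\ge0$ and $\zeta\in\CC^I$, we have $\|V(p+\sqrt p\,\zeta)\|\le e^{K\|\zeta\|}\|V\|_\infty$.
\item[(c)] For every $x$, we have $\partial_xV\in\cB_K(I)$ and $\|\partial_xV\|_\infty\le eK^2\|V\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $u,v\in\R^I$ and a unit vector $\xi$. The function $z\mapsto\langle V((u+zv)^2),\xi\rangle$ has exponential type at most $K\|v\|$ and is bounded by $\|V\|_\infty$ on $\R$. Fact~\ref{fact:classical}(a) at $z=i$ gives (a). Part (b) follows from (a) and the second inequality in \eqref{eq:sqrt}. For (c), use Cauchy's estimate on a circle of radius $K^{-2}$ and the first inequality in \eqref{eq:sqrt}.
\end{proof}

Given $F\in\cF_{k,S}$, multiply its homogeneous parts by suitable powers of $\sum_xq_x$. This gives a symmetric homogeneous polynomial $F_{\mathrm h}$ of degree $k$ that agrees with $F$ whenever $\sum_xq_x=1$. Let $\varphi$ be the entire function defined by $\varphi(r^2)=(\sin(\pi r/2)/r)^{2k}$, and put
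\begin{equation}\label{eq:Phi}
\Phi(q)=F_{\mathrm h}(q)\,\varphi\Bigl(\sum_xq_x\Bigr).
\end{equation}

\begin{lemma}[Band-limited extension]\label{lem:ext}
The function $\Phi$ is symmetric and agrees with $F$ whenever $\sum_xq_x=1$. Moreover, $\Phi\in\cB_{\pi k}$ and $\|\Phi\|_\infty\le1$.
\end{lemma}

\begin{proof}
The first claim holds because $\varphi(1)=1$. For real $\psi$, we have $|F_{\mathrm h}(\psi^2)|\le\|\psi\|^{2k}$, and hence $|\Phi(\psi^2)|\le1$. For real $u,v$, a square root of $\sum_x(u_x+zv_x)^2$ has modulus at most $\|u\|+|z|\|v\|$. So $z\mapsto\Phi((u+zv)^2)$ has exponential type at most $\pi k\|v\|$, and Fact~\ref{fact:classical}(a) applies.
\end{proof}

For a complex $S\times S$ matrix $M$, let $F_{\mathrm h}(M)$ and $\Phi(M)$ be the values of these functions on the eigenvalues of $M$. Since $F_{\mathrm h}(M)$ is a polynomial in the traces $\tr(M^l)$, both are entire functions of the entries of $M$.

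\subsection{U-statistics}

A product of traces of powers of $M$, of total degree $k$, equals $\tr(U_\pi M^{\otimes k})$ for an operator $U_\pi$ that permutes the tensor factors. Averaging over conjugacy classes gives
\[
F_{\mathrm h}(M)=\tr(\cO_kM^{\otimes k}),
\]
where $\cO_k$ is a Hermitian combination of permutation operators that commutes with all of them. For $n\ge k$, let
\[
\cO_n=\binom nk^{-1}\sum_{T\subseteq[n],\,|T|=k}(\cO_k)_T ,
\]
where the subscript specifies the tensor factors on which the operator acts.

The quantum estimator $\hat E_n(\rho)$ is the outcome of measuring $\cO_n$. On samples $\mathbf z=(z_1,\dots,z_n)$, the classical estimator is $\hat E_n(P)=\langle\mathbf z|\cO_n|\mathbf z\rangle$; this is the passage from an observable to a classical estimator used in \cite{Wan26a}. Both estimators are unbiased.

Since $\cO_n$ commutes with $U^{\otimes n}$ for every unitary $U$, we may assume in the analysis that $\rho=\diag(p)$. For $a,b\in[S]^j$, let $p_a=p_{a_1}\cdots p_{a_j}$ and
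\begin{equation}\label{eq:H}
H_{a,b}=\frac{\partial^j}{\partial t_1\cdots\partial t_j}\,\Phi\Bigl(\rho+\sum_{i=1}^jt_i|b_i\rangle\langle a_i|\Bigr)\bigg|_{t=0}.
\end{equation}

\begin{lemma}[Hoeffding bound, adapted from \cite{Hoe48,GB10}]\label{lem:hoeffding}
Let $n\ge2k$ and $\tau=2/n$. Then
\begin{align}
\Var[\hat E_n(\rho)]&\le\sum_{j=1}^k\frac{\tau^j}{j!}\sum_{a,b\in[S]^j}p_a|H_{a,b}|^2,\label{eq:var-q}\\
\Var[\hat E_n(P)]&\le\sum_{\gamma\in\mathbb Z_{\ge0}^S,\ 1\le|\gamma|\le k}\frac{\tau^{|\gamma|}p^\gamma}{\gamma!}\,|\partial^\gamma\Phi(p)|^2.\label{eq:var-c}
\end{align}
\end{lemma}

\begin{proof}
Give the $S\times S$ matrices the semi-inner product $\langle X,Y\rangle=\tr(\rho XY^\dagger)$, and use its tensor powers on several factors. The map $\mathsf QX=X-\tr(\rho X)I$ is the orthogonal projection away from $I$. Expanding the identity map as $\mathsf Q+(\mathrm{id}-\mathsf Q)$ on each factor gives $\cO_k=\sum_{T\subseteq[k]}(O^{(|T|)})_T$. The operator $O^{(j)}$ is characterized by
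\[
\tr\bigl(O^{(j)}\,\sigma_1\otimes\cdots\otimes\sigma_j\bigr)=\tr\bigl(\cO_k\,(\sigma_1-\rho)\otimes\cdots\otimes(\sigma_j-\rho)\otimes\rho^{\otimes(k-j)}\bigr)
\]
for all matrices $\sigma_i$ of trace one. Therefore
\[
\cO_n-F(\rho)I=\sum_{j=1}^k\binom kj\binom nj^{-1}\sum_{T\subseteq[n],\,|T|=j}(O^{(j)})_T .
\]
These terms are mutually orthogonal, so the variance is $\sum_j\binom kj^2\binom nj^{-1}\|O^{(j)}\|^2$.

Let $H$ be the operator with entries $H_{a,b}$. Since $\Phi=F_{\mathrm h}$ on matrices of trace one, we have $j!\binom kjO^{(j)}=\mathsf Q^{\otimes j}H$. Now \eqref{eq:var-q} follows from
\[
\|\mathsf Q^{\otimes j}H\|^2\le\|H\|^2=\sum_{a,b}p_a|H_{a,b}|^2
\qquad\text{and}\qquad j!\binom nj\ge(n/2)^j .
\]
Taking the diagonal part commutes with $\mathsf Q$. The same argument therefore bounds the classical variance by the terms with $a=b$. Grouping these terms by multiplicities gives \eqref{eq:var-c}.
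\end{proof}

\section{Upper Bounds}

We prove the following two bounds for the estimators above.

\begin{theorem}[Classical estimator]\label{thm:c-upper}
There is a universal $C_0$ such that for $k\ge2$, $F\in\cF_{k,S}$, $P\in\cM_S$ and $n\ge C_0k^{5/2}$,
\[
\Var[\hat E_n(P)]\lesssim\frac{k^2}{n}+\frac{k^5}{n^2}.
\]
\end{theorem}

For $n<C_0k^{5/2}$, the estimator that outputs $0$ gives the upper bound in Theorem~\ref{thm:c}.

\begin{theorem}[Quantum estimator]\label{thm:q-upper}
There are universal $C_1,k_0$ such that for $k\ge k_0$, $F\in\cF_{k,S}$, every state $\rho$ on $\CC^S$ and $n\ge C_1k^4/\log^4k$,
\[
\Var[\hat E_n(\rho)]\lesssim\frac1{\sqrt k}\cdot\frac{k^4}{n\log^4k}.
\]
\end{theorem}

\subsection{An influence inequality}

For $V\in\cB_K$ and a point $p\ge0$, define
\[
m_x=\sup_{z\ge0,\ z\ne p_x}\frac{\|V(p^{x\to z})-V(p)\|}{|z-p_x|}.
\]
As a function of $z$, the quotient $(V(p^{x\to z})-V(p))/(z-p_x)$ is entire and belongs to $\cB_K$ in one variable. Lemma~\ref{lem:basic}(a) therefore gives
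\begin{equation}\label{eq:one}
\|V(p^{x\to z})-V(p)\|\le m_x\,|z-p_x|\,e^{K|\Imag\sqrt z|}\qquad\text{for all }z\in\CC .
\end{equation}

\begin{lemma}[Influence inequality]\label{lem:inf}
Let $V\in\cB_K(I)$, $w\ge K^{-2}$, and $p\ge0$ with $|p|\le w$. Then
\[
\sum_{x\in I}p_xm_x^2\lesssim K^3\sqrt w\,\|V\|_\infty^2 .
\]
\end{lemma}

\begin{proof}
Replace $V$ by $q\mapsto V(wq)$, which lies in $\cB_{K\sqrt w}$, and replace $p$ by $p/w$. This reduces the claim to $w=1$ and $K\ge1$. We also normalize so that $\|V\|_\infty\le1$.

The function $f(q)=\langle V(q)-V(p),\,V(\bar q)-V(p)\rangle$ is entire, where the inner product is linear in its first argument. It equals $\|V(q)-V(p)\|^2$ for $q\ge0$, and
\begin{equation}\label{eq:f}
|f(q)|\le4e^{2K\|\Imag\sqrt q\|}.
\end{equation}
Choose any nonzero $h_x\ge-p_x$ for each $x$ with $p_x>0$. It suffices to prove that
\[
\sum_x\frac{p_x}{h_x^2}f(p+h_xe_x)\lesssim K^3 .
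\]
The symbols with $|h_x|>1/K$ contribute at most $4K^2$. Call the remaining symbols with $p_x>0$ \emph{active}.

\paragraph{Step 1: A branching process.}
For an active $x$, put $J_x=\lceil|h_x|/p_x\rceil$ and $\delta_x=|h_x|/J_x\le p_x$. Note that $J_x=1$ if $h_x<0$. Split the mass $p_x$ into $\lfloor p_x/\delta_x\rfloor$ particles of mass $\delta_x$ and a frozen remainder $s_x\le p_x/2$. Independently, each particle produces $J_x$ additional particles at rate $\delta_x/h_x^2$ and dies at rate $J_x\delta_x/h_x^2$. The masses of the other symbols are frozen.

Let $X_t\ge0$ be the vector of masses at time $t$, so that $X_0=p$. Its generator is
\[
\cL g(q)=\sum_{x\text{ active}}\frac{q_x-s_x}{h_x^2}\Bigl[g(q+|h_x|e_x)-g(q)+J_x\bigl(g(q-\delta_xe_x)-g(q)\bigr)\Bigr].
\]
Since $f(p)=0$ and $f(q)\ge0$ for $q\ge0$,
\begin{equation}\label{eq:Lf}
\cL f(p)\ge\frac12\sum_{x\text{ active}}\frac{p_x}{h_x^2}f(p+h_xe_x).
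\end{equation}

A continuous-time branching process with bounded offspring does not explode and has finite moments of all orders \cite[Chapter III]{AN72}. Hence $\frac{d}{dt}\E g(X_t)=\E\,\cL g(X_t)$ for every polynomial $g$. The first-order terms in the bracket cancel, so $\cL$ lowers the degree. Thus $\E g(X_t)$ is a polynomial in $t$ of degree at most $\deg g$, with derivative $\cL g(p)$ at $t=0$.

\paragraph{Step 2: Moments of the total mass.}
Let $l\ge2$. Taylor's theorem and $J_x\delta_x^2\le h_x^2\le K^{-2}$ give, at every state $q$ of the process,
\[
\cL|q|^l\le l(l-1)\,|q|\,(|q|+1/K)^{l-2}\le l^2(|q|+1/K)^{l-1}.
\]
So $N(t)=(\E|X_t|^l)^{1/l}$ satisfies $N^{l-1}N'\le l\,(N+1/K)^{l-1}$. In particular, $N'\le el$ whenever $N\ge l/K$. As $N(0)\le1$, we obtain
\begin{equation}\label{eq:moment}
\E|X_t|^l\le(1+4l/K)^l\qquad\text{for }0\le t\le1/K .
\end{equation}

\paragraph{Step 3: Markov's inequality in time.}
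Write $f=\sum_{l\ge0}f_l$, where $f_l$ is a homogeneous polynomial of degree $l$. For $q\ge0$, \eqref{eq:f} gives $|f(zq)|\le4e^{2K\sqrt{|z||q|}}$. For $l\ge1$, Cauchy's estimate on the circle $|z|=l^2/(K^2|q|)$ yields
\[
|f_l(q)|\le4\,(e^2K^2|q|/l^2)^l .
\]
Let $l_0=\lceil100K\rceil$. By \eqref{eq:moment}, for $l>l_0$ and $t\le1/K$,
\[
\E|f_l(X_t)|\le4\Bigl(\frac{e^2K^2}{l^2}+\frac{4e^2K}{l}\Bigr)^l\le4\cdot2^{-l}.
\]
Put $u_l(t)=\E f_l(X_t)$. On $[0,1/K]$ we have $\sum_lu_l(t)=\E f(X_t)\in[0,4]$. Hence $\sum_{l\le l_0}u_l$ is a polynomial of degree at most $l_0$ that is bounded by $8$ on this interval.

The number $\cL f(p)$ is a finite combination of values of $f$, so it equals $\sum_lu_l'(0)$. Apply Fact~\ref{fact:classical}(b) to the initial sum, and to each later term separately:
\[
\cL f(p)\le16Kl_0^2+8K\sum_{l>l_0}l^22^{-l}\lesssim K^3 .
\]
Together with \eqref{eq:Lf}, this proves the lemma.
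\end{proof}

\subsection{Influences of symmetric functions}

Fix $p\ge0$ with $|p|\le1$. Let $D_x=\sqrt{p_x}\,\partial_x$, where $\sqrt{p_x}$ is treated as a constant. Let $D_v=\sum_xv_xD_x$ for a real vector $v$, and let $DV=(D_xV(p))_x$. We first bound repeated derivatives in one symbol. This does not require symmetry.

\begin{lemma}\label{lem:repeat}
If $K\ge1$, $V\in\cB_K$ and $0<\tau\le K^{-2}$, then
\[
\sum_x\sum_{l\ge2}\frac{\tau^l}{l!}\|D_x^lV(p)\|^2\lesssim K^5\tau^2\|V\|_\infty^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:one} and \eqref{eq:sqrt}, we have $\|V(p+\sqrt{p_x}\,\zeta e_x)-V(p)\|\le\sqrt{p_x}\,m_x|\zeta|e^{K|\zeta|}$. Cauchy's estimate on $|\zeta|=l/K$, with $l!\le l^{l-1}$, gives $\|D_x^lV(p)\|\le\sqrt{p_x}\,m_xe^lK^{l-1}$. By Lemma~\ref{lem:inf}, the sum is at most
\[
CK\|V\|_\infty^2\sum_{l\ge2}\frac{(e^2K^2\tau)^l}{l!}\lesssim K^5\tau^2\|V\|_\infty^2 .\qedhere
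\]
\end{proof}

For first derivatives, symmetry improves Lemma~\ref{lem:inf} outside a small subspace.

\begin{lemma}[Symmetric influence inequality]\label{lem:sym}
Let $K\ge3$, and let $p\in\R^I$ satisfy $p\ge0$ and $|p|\le1$. There is an orthonormal set $\mathcal E\subset\R^I$ of size at most $A=5\sqrt K\log K$, depending only on $p$ and $K$, with the following property. If $\Pi$ is the orthogonal projection onto its span, then every symmetric $V\in\cB_K(I)$ satisfies
\[
\|(\mathrm{id}-\Pi)DV\|^2\lesssim K^{5/2}\|V\|_\infty^2 .
\]
Here $\Pi$ acts on the index $x$ of $DV$.
\end{lemma}

\begin{proof}
Assume that $\|V\|_\infty\le1$. Let $B_0=\{x:p_x\le K^{-3}\}$. Divide the other symbols into at most $1+3\sqrt K\log K$ nonempty bins, so that the amplitudes $\sqrt{p_x}$ in each bin differ by a factor of at most $1+K^{-1/2}$. Let $\mathcal E$ consist of the normalized indicator vectors of these bins, together with the normalized restriction of $\sqrt p$ to $B_0$ if it is nonzero. These vectors have disjoint supports, and there are at most $A$ of them.

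\paragraph{The set $B_0$.}
If $B_0$ is nonempty, fix $y\in B_0$. By symmetry, $\partial_yV(p)$ is the value of $\partial_xV$ at the point obtained by exchanging $p_x$ and $p_y$. Two applications of Lemma~\ref{lem:basic}(c) give, for $x\in B_0$,
\[
\|\partial_xV(p)-\partial_yV(p)\|\le2e^2K^4|p_x-p_y|\le2e^2K .
\]
The contribution of $B_0$ is therefore at most $\sum_{x\in B_0}p_x\|\partial_xV(p)-\partial_yV(p)\|^2\lesssim K^2$.

\paragraph{The other bins.}
A bin $B$ contributes
\[
\frac1{|B|}\sum_{\{x,y\}\subseteq B}\|D_xV(p)-D_yV(p)\|^2 .
\]
A uniformly random maximum matching of $B$ contains each pair with probability at least $1/|B|$. It thus suffices to show that
\begin{equation}\label{eq:matching}
\sum_i\|D_{x_i}V(p)-D_{y_i}V(p)\|^2\lesssim K^{5/2}
\end{equation}
for any disjoint pairs $\{x_i,y_i\}$, each contained in a bin.

Write $\sqrt{p_{x_i}}=(s_i+d_i^*)/\sqrt2$ and $\sqrt{p_{y_i}}=(s_i-d_i^*)/\sqrt2$. For a complex vector $d$, let $\psi(d)$ be obtained from $\sqrt p$ by replacing each $d_i^*$ with $d_i$. Changing the sign of $d_i$ exchanges two coordinates of $\psi(d)$. Hence the entire map $d\mapsto V(\psi(d)^2)$ is even in each variable, and equals $W(d^2)$ for an entire map $W$. Since $\|\Imag\psi(d)\|=\|\Imag d\|$, we have $W\in\cB_K$ and $\|W\|_\infty\le1$.

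Put $q=(d^*)^2$. The choice of the bins gives $|q|\le1/K$, and the chain rule gives
\[
D_{x_i}V(p)-D_{y_i}V(p)=\sqrt2\,d_i^*\,\partial_iW(q).
\]
So the left side of \eqref{eq:matching} equals $2\sum_iq_i\|\partial_iW(q)\|^2$. Lemma~\ref{lem:inf}, applied to $W$ at $q$ with $w=1/K$, bounds this by $O(K^{5/2})$.
\end{proof}

\subsection{The classical estimator}

\begin{proof}[Proof of Theorem~\ref{thm:c-upper}]
Let $K=\pi k$, $\tau=2/n$ and $A=5\sqrt K\log K$, and let $\Phi$ be given by \eqref{eq:Phi}. By choosing $C_0$ large, we may assume that $K^{5/2}\tau$ is smaller than any prescribed constant. Let
\[
\Sigma_m=\sum_\gamma\frac{\tau^{|\gamma|}p^\gamma}{\gamma!}|\partial^\gamma\Phi(p)|^2,
\]
where $\gamma$ ranges over the elements of $\{0,\dots,k\}^S$ with exactly $m$ nonzero entries. By \eqref{eq:var-c}, the variance is at most $\sum_{m\ge1}\Sigma_m$.

\paragraph{Step 1: Directional derivatives.}
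Let $v_1,\dots,v_s$ be real unit vectors with disjoint supports. Let $q\ge0$ agree with $p$ on these supports. If $|\zeta_i|=\sqrt s/K$ for every $i$, then $\|\sum_i\zeta_iv_i\|=s/K$. Lemma~\ref{lem:basic}(b) and Cauchy's estimate give
\begin{equation}\label{eq:dir}
|D_{v_1}\cdots D_{v_s}\Phi(q)|\le(eK/\sqrt s)^s .
\end{equation}
Since $\Phi$ is a real scalar function on $\R^S$, the case $s=1$ says that $\|D\Phi\|\le eK$. With Lemma~\ref{lem:repeat}, this gives
\begin{equation}\label{eq:sigma1}
\Sigma_1\lesssim K^2\tau+K^5\tau^2 .
\end{equation}

\paragraph{Step 2: One color class.}
Let $G\subseteq[S]$, and let $V\in\cB_K$ have the coordinates in $G$ among its variables. Define
\[
\mathsf J_GV=\Bigl(\sqrt{\tau^l/l!}\;D_x^lV\Bigr)_{x\in G,\ 1\le l\le k},
\]
where the coordinates in $G$ are set equal to those of $p$ after differentiation. This is a function of the remaining variables. It lies in $\cB_K$ and keeps every symmetry that $V$ has among those variables.

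Let $\mathcal E_G$ and $\Pi_G$ be given by Lemma~\ref{lem:sym} for the restriction of $p$ to $G$. Up to an isometry of the target space, $\mathsf J_G$ is an orthogonal sum $\mathsf A_G\oplus\mathsf R_G$. The first part is $\mathsf A_GV=(\sqrt\tau D_vV)_{v\in\mathcal E_G}$. The second part consists of $\sqrt\tau(\mathrm{id}-\Pi_G)(D_xV)_{x\in G}$ and all entries with $l\ge2$.

Suppose that $V$ is symmetric in the coordinates in $G$. Apply Lemmas~\ref{lem:repeat} and~\ref{lem:sym} at each nonnegative value of the remaining variables. Since $K^{5/2}\tau\le1$, we get
\begin{equation}\label{eq:R}
\|\mathsf R_GV\|_\infty^2\le\kappa\|V\|_\infty^2,\qquad\kappa=CK^{5/2}\tau .
\end{equation}

\paragraph{Step 3: All color classes.}
By Fact~\ref{fact:color}, there is a partition $G_1,\dots,G_m$ with
\[
\Sigma_m\le e^m\|\mathsf J_{G_1}\cdots\mathsf J_{G_m}\Phi\|^2
=e^m\sum_{T\subseteq[m]}\Bigl\|\prod_{i\notin T}\mathsf R_{G_i}\prod_{i\in T}\mathsf A_{G_i}\,\Phi\Bigr\|^2 .
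\]
We may apply the operators in this order because they act on disjoint sets of variables.

Let $s=|T|\ge1$. The squared norm of $\prod_{i\in T}\mathsf A_{G_i}\Phi$ is a sum over $s$ directions $v_1,\dots,v_s$. For fixed $v_2,\dots,v_s$, the derivative in \eqref{eq:dir} is a real linear form in $v_1$. Its sum of squares over an orthonormal set is therefore at most $(e^2K^2/s)^s$. There are at most $A^{s-1}$ choices for the other directions, so
\[
\Bigl\|\prod_{i\in T}\mathsf A_{G_i}\,\Phi\Bigr\|_\infty^2\le\tau^sA^{s-1}\Bigl(\frac{e^2K^2}{s}\Bigr)^s\le\beta_s,
\qquad\beta_s=\frac{(e^2K^2A\tau)^s}{A\,s!}.
\]
For $s=0$, use the bound $\beta_0=1$. The function $\prod_{i\in T}\mathsf A_{G_i}\Phi$ is still symmetric within each class $G_i$ with $i\notin T$. We can thus apply \eqref{eq:R} to these classes one after another, which gives
\[
\Sigma_m\le(2e)^m\sum_{s=0}^m\kappa^{m-s}\beta_s .
\]

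\paragraph{Step 4: Summation.}
Put $y=2e^3K^2A\tau=10e^3K^{5/2}\tau\log K$. Choose $C_0$ so that $2e\kappa\le1/2$ and $y\le\frac14\log K$. Summing first over $m-s$, we obtain
\[
\sum_{m\ge2}\Sigma_m\le2(2e\kappa)^2+\frac2A(e^y-1).
\]
Since $e^y-1\le y+y^2e^y$ and $Ae^y\le5K^{3/4}\log K\lesssim K$, the right side is $O(K^2\tau+K^5\tau^2)$. Adding \eqref{eq:sigma1} completes the proof.
\end{proof}

\subsection{The quantum estimator}

In this subsection, $k$ is larger than a universal constant, and
\[
K=\pi k,\qquad L=\tfrac18\log K,\qquad r=L^2/K^2,\qquad W_j=\frac1{j!}\sum_{a,b\in[S]^j}p_a|H_{a,b}|^2 .
\]
Conjugation by an invertible diagonal matrix preserves both $\rho$ and $\Phi$. Hence $H_{a,b}=0$ unless $b$ is a rearrangement of $a$, and so
\begin{equation}\label{eq:Wj}
W_j\le\E_a\max_b|H_{a,b}|^2,
\end{equation}
where $a_1,\dots,a_j$ are independent samples from $p$. We treat large and small $j$ separately.

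\begin{lemma}\label{lem:large}
If $j>L^2$, then $W_j\le(e^2/r^2)^j$.
\end{lemma}

\begin{lemma}\label{lem:small}
If $1\le j\le L^2$, then $W_j\le K^{-1/2}(2/r^2)^j$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:q-upper}]
Let $y=e^2\tau/r^2=2e^2K^4/(nL^4)$, and choose $C_1$ so that $y\le1/2$. By \eqref{eq:var-q} and the two lemmas,
\[
\Var[\hat E_n(\rho)]\le K^{-1/2}\sum_{j\ge1}y^j+\sum_{j>L^2}y^j\le2yK^{-1/2}+4y\,2^{-L^2}\lesssim yK^{-1/2}.\qedhere
\]
\end{proof}

It remains to prove the lemmas. Write $E=\sum_it_i|b_i\rangle\langle a_i|$ for the perturbation in \eqref{eq:H}.

\begin{proof}[Proof of Lemma~\ref{lem:large}]
Let $z$ be the vector of eigenvalues of $\rho+E$. Weyl's inequality between eigenvalues and singular values gives $\sum_x|z_x|\le1+\|E\|_1$. Taking the trace gives $\sum_x\Real z_x\ge1-\|E\|_1$. Thus $\|\Imag\sqrt z\|^2\le\|E\|_1$, and Lemma~\ref{lem:ext} yields
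\[
|\Phi(\rho+E)|\le e^{K\sqrt{\|E\|_1}}.
\]
This is at most $e^j$ when every $|t_i|$ equals $j/K^2$. Cauchy's estimate gives $|H_{a,b}|\le(eK^2/j)^j\le(e/r)^j$. Now apply \eqref{eq:Wj}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Let $\Lambda=2L^4/K^2$, and define
\[
\Omega_x=\{z\in\CC:\ |z-p_x|\le\Lambda,\ |\Imag\sqrt z|\le L/K\}.
\]

\paragraph{Step 1: Mixed differences are small.}
For nonempty $T\subseteq[S]$ and $z\in\CC^T$, let
\[
\Delta_T(z)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\,\Phi(p^{U\to z}),
\]
where $p^{U\to z}$ has $p_x$ replaced by $z_x$ for every $x\in U$. Let $\nu_x$ be $K^4/\pi$ times the area measure on the $K^{-2}$-neighborhood of $\Omega_x$. The mean value inequality on polydiscs of radius $K^{-2}$ gives
\begin{equation}\label{eq:cT}
|\Delta_T(z)|^2\le c_T:=\int|\Delta_T|^2\prod_{x\in T}d\nu_x\qquad\text{for all }z\in\prod_{x\in T}\Omega_x .
\end{equation}
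The measure $\nu_x$ has mass at most $4\Lambda^2K^4$. On its support we have $|z-p_x|\le2\Lambda$ and, by \eqref{eq:sqrt}, $|\Imag\sqrt z|\le(L+1)/K$.

Let $G\subseteq[S]$, let $p_G$ be the restriction of $p$ to $G$, and let $V\in\cB_K(G)$. Inequality \eqref{eq:one} and Lemma~\ref{lem:inf} give
\begin{equation}\label{eq:oneq}
\sum_{x\in G}p_x\int\|V(p_G^{x\to z})-V(p_G)\|^2\,d\nu_x(z)\le C\Lambda^4K^7e^{2L}\|V\|_\infty^2\le\kappa'\|V\|_\infty^2,
\end{equation}
where $\kappa'=CL^{16}K^{-3/4}$. The left side is the squared norm of the vector
\[
\bigl(\sqrt{p_x}\,[V(p_G^{x\to z})-V(p_G)]\bigr)_{x,z}
\]
in a direct sum of Hilbert-space-valued $L^2(\nu_x)$ spaces. If $V\in\cB_K$ has further variables, this vector is again in $\cB_K$ as a function of them. So \eqref{eq:oneq} can be applied to disjoint color classes one after another, starting from $\Phi$. With Fact~\ref{fact:color}, this gives
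\begin{equation}\label{eq:mixed}
\sum_{|T|=m}c_T\prod_{x\in T}p_x\le(e\kappa')^m .
\end{equation}

\paragraph{Step 2: Locate the eigenvalues.}
Fix $a\in[S]^j$ and a rearrangement $b$ of $a$. Let $B$ be the set of symbols that occur in $a$, and let $\mu_x$ be the multiplicity of $x$. Call $x$ \emph{light} if $p_x<1/K$, and \emph{heavy} otherwise. Consider the polydisc
\[
|t_i|\le r/\mu_{a_i}\ \text{ if $a_i$ is light},\qquad |t_i|\le r\ \text{ if $a_i$ is heavy}.
\]
The matrix $E$ is supported on $B\times B$. The absolute sum of its column $x$ is at most $r$ for light $x$, and at most $\mu_xr$ for heavy $x$. By Gershgorin's theorem, the eigenvalues of the $B\times B$ block of $\rho+sE$, for $0\le s\le1$, lie in the union of the discs with these radii and centers $p_x$.

By \eqref{eq:sqrt}, a point $z$ of a light disc satisfies $|\Imag\sqrt z|\le\sqrt r=L/K$. A point of a heavy disc satisfies
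\[
|\Imag\sqrt z|\le jr\sqrt K\le L^4K^{-3/2}\le L/K .
\]
The radii sum to at most $jr$, so each connected component of the union has diameter at most $\Lambda$. By continuity in $s$, the number of eigenvalues in each component does not change. The eigenvalues of the block at $s=1$ can therefore be labeled $(z_x)_{x\in B}$ so that $z_x\in\Omega_x$.

\paragraph{Step 3: Cauchy's estimate.}
By inclusion--exclusion,
\[
\Phi(\rho+E)-\Phi(\rho)=\sum_{\emptyset\ne T\subseteq B}\Delta_T\bigl((z_x)_{x\in T}\bigr).
\]
We have $\sum_{T\subseteq B}j^{-|T|}\le(1+1/j)^j\le e$. By the Cauchy--Schwarz inequality and \eqref{eq:cT}, the squared modulus of this difference is at most $e\sum_Tj^{|T|}c_T$ throughout the polydisc. Cauchy's estimate now gives
\begin{equation}\label{eq:Hab}
|H_{a,b}|^2\le e\,r^{-2j}\,\omega(a)\sum_{\emptyset\ne T\subseteq B}j^{|T|}c_T,
\qquad
\omega(a)=\prod_{x\in B\text{ light}}\mu_x^{2\mu_x}.
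\end{equation}

\paragraph{Step 4: Average over $a$.}
For $1\le\mu\le j$, we have $\mu^{2\mu}\le j^{4(\mu-1)}$. So $\omega(a)$ is at most a product with one factor $j^4$ for each position that repeats an earlier light symbol.

Fix $T$, and fix the positions at which its elements first occur. There are at most $j^{|T|}$ choices of these positions. Reveal $a_1,\dots,a_j$ in order. The position assigned to $x\in T$ contributes a factor of at most $p_x$. Each other position contributes a conditional expectation of at most $1+j^4\cdot j/K\le2$. Hence
\[
\E_a\bigl[\omega(a)\mathbf 1_{T\subseteq B}\bigr]\le2^jj^{|T|}\prod_{x\in T}p_x .
\]
Combining this with \eqref{eq:Wj}, \eqref{eq:mixed} and \eqref{eq:Hab}, we obtain
\[
W_j\le e\,(2/r^2)^j\sum_{m\ge1}(ej^2\kappa')^m .
\]
Finally, $ej^2\kappa'\le CL^{20}K^{-3/4}\le K^{-1/2}/10$ for large $K$. This proves the lemma.
\end{proof}

\section{Lower Bounds}

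\begin{theorem}[Classical lower bound]\label{thm:c-lower}
For all $k\ge2$ and $n\ge1$, there are $S\le k$ and $F\in\cF_{k,S}$ such that every estimator satisfies
\[
\sup_{P\in\cM_S}\E\bigl[(\hat E_n(P)-F(P))^2\bigr]\gtrsim\min\Bigl\{1,\ \frac{k^2}{n}+\frac{k^5}{n^2}\Bigr\}.
\]
\end{theorem}

\begin{theorem}[Quantum lower bound]\label{thm:q-lower}
There is a universal $c>0$ such that $R^{\qq}(n,k)\ge c$ whenever $k$ is sufficiently large and $n\le ck^4/\log^4k$.
\end{theorem}

\subsection{Classical lower bounds}

We use Le Cam's method in the following form. Suppose that $F$ is constant on the support of each of two priors, and that the two values differ by $g$. If the induced laws of $n$ samples are within total variation distance $1/2$, then the minimax MSE is at least $g^2/8$. The hard functional is supplied by the next lemma.

\begin{lemma}[A polynomial that detects nonuniformity]\label{lem:peak}
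Let $S=4^I$ be sufficiently large, let $\psi_0=S^{-1/2}(1,\dots,1)$, and let $\delta_S=2(I+1)e^{-S^{1/4}/8}$. There is $F\in\cF_{100S,S}$ such that every real unit vector $\psi$ at angle $\theta\le1/S$ from $\psi_0$ satisfies
\[
F(\psi_0^2)-F(\psi^2)\ge\tfrac13\bigl(S^2\theta^2-\delta_S\bigr).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:c-lower}]
We prove the two terms separately.

\paragraph{The term $k^2/n$.}
Let $P_\theta=(\cos^2\theta,\sin^2\theta)$ and $m=2\lfloor k/2\rfloor$. The function $F(P_\theta)=\cos(2m\theta)$ is the Chebyshev polynomial of even degree $m$ in $p_1-p_2$, so it lies in $\cF_{k,2}$. Compare the angles $\pi/(4m)$ and $\pi/(4m)+\eta$, where
\[
\eta=\min\{\pi/(4m),\ 1/(2\sqrt n)\}.
\]
The values of $F$ differ by $\sin(2m\eta)\ge4m\eta/\pi$. The Hellinger affinity of the two distributions is $\cos\eta$, so the laws of $n$ samples are within total variation distance $\sqrt{1-\cos^{2n}\eta}\le1/2$. The minimax MSE is therefore $\Omega(\min\{1,k^2/n\})$.

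\paragraph{The term $k^5/n^2$.}
The first term already proves the theorem if $k$ is bounded or $n\ge k^3$. Assume that $k$ is large and $n<k^3$. Let $S$ be the largest power of $4$ with $100S\le k$, and take $F$ from Lemma~\ref{lem:peak}. Define $\theta>0$ and $\eta$ by
\[
\theta^2=\min\{S^{-2},\ \sqrt S/(8n)\},\qquad\eta=\sin2\theta .
\]
Following \cite{Pan08}, compare the uniform distribution with
\[
P_\xi=\tfrac1S\bigl(1+\eta\xi_1,\,1-\eta\xi_1,\,\dots,\,1+\eta\xi_{S/2},\,1-\eta\xi_{S/2}\bigr),
\]
where the signs $\xi_i$ are independent and uniform. Let $\xi'$ be an independent copy of $\xi$. The $\chi^2$-divergence of the mixture from the uniform law on $n$ samples satisfies
\[
1+\chi^2=\E\Bigl(1+\frac{2\eta^2}{S}\sum_i\xi_i\xi_i'\Bigr)^n\le\cosh\Bigl(\frac{2n\eta^2}{S}\Bigr)^{S/2}\le e^{n^2\eta^4/S}\le e^{1/4}.
\]
So the total variation distance is less than $1/2$.

By symmetry, $F(P_\xi)$ does not depend on $\xi$. The entries of $\sqrt{P_\xi}$ are $(\cos\theta\pm\sin\theta)/\sqrt S$, so this vector is at angle $\theta$ from $\psi_0$. Since $n<k^3$,
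\[
S^2\theta^2\asymp\min\{1,k^{5/2}/n\}\ge k^{-1/2},
\]
which exceeds $2\delta_S$ for large $k$. By Lemma~\ref{lem:peak}, the two values of $F$ differ by $\Omega(\min\{1,k^{5/2}/n\})$. Le Cam's method completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:peak}]
Let $b_i=\lceil33S\,2^{-3i/2}\rceil$, and define a polynomial $g$ by
\[
g(\cos\theta)=\cos^2(S\theta)\prod_{i=2}^{I+2}\Bigl(\frac{\sin(2^i\theta)}{2^i\sin\theta}\Bigr)^{2b_i}.
\]
It is even, each of its factors lies in $[0,1]$ for real $\theta$, and $g(1)=1$. Its degree is at most
\[
2S+\sum_{i=2}^{I+2}2^{i+1}b_i\le115S+16\sqrt S\le200S .
\]
Define
\[
F(\psi^2)=\frac13\sum_{\sigma\in\{\pm1\}^S}g(\langle\psi,\sigma\psi_0\rangle).
\]
The right side is symmetric, and even in every coordinate of $\psi$. So it defines a symmetric polynomial $F$ of degree at most $100S$.

Fix a real unit vector $\psi$, and let $t_\sigma=\sqrt{1-\langle\psi,\sigma\psi_0\rangle^2}$. On unit vectors, the quantity $\sqrt{1-\langle u,v\rangle^2}$ satisfies the triangle inequality, since it is proportional to the Frobenius norm of $uu^{\mathsf T}-vv^{\mathsf T}$. Suppose that $t_\sigma,t_{\sigma'}\le t$, and let $h\le S/2$ be the Hamming distance from $\sigma$ to the nearer of $\pm\sigma'$. Then
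\[
2h/S\le1-(1-2h/S)^2\le4t^2,
\]
so $h\le2St^2$. This has two consequences.

First, at most one pair $\pm\sigma$ has $t_\sigma<1/(2\sqrt S)=2^{-I-1}$. Second,
\[
\#\{\sigma:t_\sigma\le t\}\le2\sum_{h\le2St^2}\binom Sh\le2e^{4St^{3/2}}.
\]
Here we used $\sum_{h\le xS}\binom Sh\le(e/x)^{xS}\le e^{2Sx^{3/4}}$ for $0<x\le1$, and the bound $2^S$ for $x>1$.

Every $\sigma$ with $t_\sigma\ge2^{-I-1}$ satisfies $2^{1-i}\le t_\sigma\le2^{2-i}$ for some $2\le i\le I+2$. The $i$-th factor of $g$ is then at most $4^{-b_i}$. The total contribution of this range to $\sum_\sigma g(\langle\psi,\sigma\psi_0\rangle)$ is at most
\[
2\exp\bigl(32S\,2^{-3i/2}\bigr)\,4^{-b_i}\le2\exp\bigl(-S\,2^{-3i/2}\bigr)\le2e^{-S^{1/4}/8}.
\]
All these ranges together contribute at most $\delta_S$. Hence $0\le F\le(2+\delta_S)/3\le1$ on $\cM_S$ for large $S$, and $F\in\cF_{100S,S}$.

The two constant sign vectors give $F(\psi_0^2)\ge2/3$. If $\psi$ is at angle $\theta\le1/S$ from $\psi_0$, then these two sign vectors form the exceptional pair, and
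\[
F(\psi^2)\le\tfrac13\bigl(2\cos^2(S\theta)+\delta_S\bigr).
\]
The lemma follows from $2\sin^2(S\theta)\ge S^2\theta^2$, which holds for $S\theta\le1$.
\end{proof}

\subsection{Quantum lower bounds}

For a $d$-dimensional state with eigenvalues $\lambda_1,\dots,\lambda_d$, the trace distance to the maximally mixed state is
\[
\Gamma_d(\rho)=\tfrac12\|\rho-I/d\|_1=1-\sum_{x=1}^d\min\{\lambda_x,1/d\}.
\]
We use the constant-accuracy case of Wang's lower bound for this quantity.

\begin{theorem}[{\cite[Section 1.1 and Theorem 5.14]{Wan26b}}]\label{thm:wang}
There are constants $\varepsilon_0\in(0,1)$ and $c_0>0$ such that, for all sufficiently large $d$, estimating $\Gamma_d(\rho)$ within additive error $\varepsilon_0$ with probability at least $2/3$ requires at least $c_0d^2/\log^4d$ copies of $\rho$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:q-lower}]
The even function $y\mapsto\min\{y^2,1/d\}$ is $(2/\sqrt d)$-Lipschitz. Apply Fact~\ref{fact:classical}(c) with degree $2k$, and keep the even part of the approximation. This gives a polynomial $g$ of degree at most $k$ with
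\[
|g(\lambda)-\min\{\lambda,1/d\}|\le\frac{C}{k\sqrt d}\qquad\text{for }0\le\lambda\le1 .
\]
Take $d=\lfloor(\varepsilon_0k/(2C))^2\rfloor$ and $F(\rho)=\frac12\bigl(1-\sum_xg(\lambda_x)\bigr)$. Then $|2F-\Gamma_d|\le\varepsilon_0/2$, so $F\in\cF_{k,d}$.

Suppose that an estimator of $F$ has MSE at most $\varepsilon_0^2/48$ on every state. By Chebyshev's inequality, its error is at most $\varepsilon_0/4$ with probability at least $2/3$. Twice its output then estimates $\Gamma_d$ within $\varepsilon_0$. By Theorem~\ref{thm:wang}, the estimator uses at least $c_0d^2/\log^4d\asymp k^4/\log^4k$ copies.
\end{proof}

\end{document}
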